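\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Chilled Sampling beyond Gaussian Posteriors:\\
Sharp Error Guarantees for Arbitrary Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bars for satellite winds, and for other large inverse problems, can be computed by chilled sampling: one samples at a temperature $\zeta<1$ and magnifies the fluctuations by $\zeta^{-1/2}$. H\'eas, C\'erou and Rousset justified this for Gaussian posteriors and conjectured that it remains relevant beyond them. We prove a form of this conjecture for Gaussian noise and an arbitrary forward map, in any dimension and at any temperature. In the norm defined by the energy, the mean square error is at most $2-\zeta$ times the mean rescaled variance, and this constant is optimal. For a single data set, the squared error exceeds $K$ times the variance of the chilled samples with probability at most $K^{-\zeta/2}$, up to logarithmic factors. The exponent is optimal for every $\zeta<1$. Two chilled runs on slightly perturbed data improve this to an exponential bound, which yields a confidence ball whose constants depend neither on the model, nor on the dimension, nor on the temperature. These results hold for any prior that is left unchilled. They extend to a chilled Gaussian prior if the model is shift invariant or the prior is centered on a noisy forecast. The Laplace approximation has no such guarantee, although it is the zero-temperature limit of the method.
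\end{abstract}

\section{Introduction}

We consider the problem of attaching an error bar to a point estimate in a high-dimensional nonlinear inverse problem. The posterior distribution solves this problem in principle, but it is often too expensive to sample. It is then replaced by an approximation, and one needs to know whether the reported error can be much smaller than the true one. The question is most pressing for rough or multi-modal posteriors, where the usual justifications of these approximations do not apply.\medskip

The retrieval of atmospheric motion vectors from satellite images is such a case. For this problem, H\'eas, C\'erou and Rousset \cite{HCR} proposed to sample the density proportional to $e^{-U/\zeta}$, where $U$ is the posterior energy and $\zeta\le1$, and to multiply the fluctuations around its mean by $\zeta^{-1/2}$. They showed that this \emph{chilling} is exact for Gaussian posteriors and tends to the Laplace approximation as $\zeta\to0$. Their experiments led them to conjecture that it remains relevant for posteriors that are not nearly Gaussian, and they asked for conditions under which it can be trusted.\medskip

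Earlier work approaches this question from two sides. In Bayesian asymptotics, Laplace expansions are available in growing dimension \cite{KK}, tempered posteriors have been analyzed in regular models \cite{RAR}, and marginals can be described under log-concavity and locality \cite{CLT} or in generalized linear models \cite{SS}. All these results restrict the shape of the posterior. In the theory of aggregation the model is arbitrary, but the oracle inequalities of \cite{LB,DT} require $\zeta\ge2$ in our normalization, and low temperatures are known to give suboptimal estimators \cite{LM}. We do not ask whether the chilled estimate is accurate. We ask whether the chilled error bar reveals it when it is not.\medskip

A first contribution answers this question in the mean. For Gaussian noise, any prior and any forward map, we show that
\[
\text{mean square error}\ \le\ (2-\zeta)\times\text{mean rescaled chilled variance},
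\]
with an optimal constant at each temperature. After integration over the logarithm of the noise level, the two quantities even agree, up to a factor $1-\zeta$ and boundary terms. The identity behind the inequality is the Stein formula of Leung and Barron \cite{Stein,LB}, of which Watanabe's equations of state \cite{Wat} are an asymptotic relative. At $\zeta=0$, the inequality is the familiar fact that the excess risk of least squares is at most its covariance penalty \cite{Efron}.\medskip

Our main contribution concerns the data set at hand. An inequality between expectations does not prevent the chilled variance from being tiny for nearly all data sets and huge for the others. We determine how often this can happen: the squared error exceeds $K$ times the variance of the chilled samples with probability at most $K^{-\zeta/2}$, up to logarithms, and the exponent is attained. We then show that a small perturbation of the data removes the dependence on the temperature, and obtain an explicit confidence ball whose squared radius is about twice the rescaled variance. For comparison, balls that are valid for every mean vector in $\R^N$ need a squared radius of order at least $\sqrt N$ \cite{Li}. The second-order Stein bounds of \cite{BZ} involve the squared Jacobian of the estimator, whose mean may diverge as $\zeta\to0$. The balls of \cite{Bellec} are close in spirit to ours, but rely on particular convex constraints.\medskip

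We also identify the limits of these guarantees. They fail for the Laplace approximation, and for the first-moment error estimate used in \cite{HCR}, so that the errors must be squared before they are averaged. They concern the total error in the norm defined by the energy, and we show that no unconditional statement holds for a single test function.\medskip

Section~\ref{sec:frame} sets out the model and two basic tools. Section~\ref{sec:mean} treats the mean square error, and Section~\ref{sec:conf} treats confidence regions. In these sections only the likelihood is chilled. Section~\ref{sec:motion} returns to motion estimation, where a Gaussian prior is chilled as well, and compares chilling with the Laplace approximation. Three technical proofs are given in the appendices.

\section{Framework and Objectives}\label{sec:frame}

\subsection{The observation model}

Let $\nu$ be a probability measure on a measurable space $\Theta$, and let $F:\Theta\to\R^N$ be measurable. We observe
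\begin{equation}\label{eq:model}
z=x^\star+\xi,\qquad x^\star=F(\theta^\star),\qquad \theta^\star\sim\nu,\qquad \xi\sim\mathcal N(0,I_N),
\end{equation}
with $\theta^\star$ and $\xi$ independent. Correlated noise is reduced to this case by whitening, and missing pixels by deleting components of $F$. We assume nothing else on $F$ or $\nu$.

The energy and the distribution at temperature $\zeta>0$ are
\begin{equation}\label{eq:chilled}
U(\theta)=\tfrac12|z-F(\theta)|^2,\qquad
\pi_\zeta(d\theta)=Z_\zeta^{-1}e^{-U(\theta)/\zeta}\,\nu(d\theta),
\end{equation}
so that $\pi_1$ is the posterior. We write $\langle\cdot\rangle_\zeta$ for averages under $\pi_\zeta$, and $\E$, $\Pp$ for averages over the experiment. Unless stated otherwise, $\zeta\in(0,1]$ and $C$ denotes an absolute constant.

\subsection{The objective: comparing reported and true errors}

The chilled estimate, its rescaled covariance and its rescaled variance are
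\[
m_\zeta(z)=\langle F\rangle_\zeta,\qquad
S_\zeta(z)=\zeta^{-1}\mathrm{Cov}_{\pi_\zeta}(F),\qquad
v_\zeta(z)=\tr S_\zeta(z).
\]
The user reports $v_\zeta$, while the true error is $e=m_\zeta(z)-x^\star$. We set
\[
\M_\zeta=\E|e|^2,\qquad \V_\zeta=\E\,v_\zeta .
\]
In particular, $\M_1=\V_1$ is the mean posterior variance, which is the smallest mean square error of any estimator.

\subsection{Two tools: linear response and the energy gain}

The laws $\pi_\zeta$ form an exponential family in $z/\zeta$. Hence $m_\zeta$ is smooth and $\nabla m_\zeta=S_\zeta$. By Jensen's inequality,
\[
|z-m_\zeta|^2+\zeta v_\zeta=2\langle U\rangle_\zeta\le4\zeta\log(Z_{2\zeta}/Z_\zeta).
\]
Since $Z_{2\zeta}$ is bounded and $Z_\zeta\ge c\,e^{-|z|^2/\zeta}$ for some $c>0$, both $m_\zeta$ and $S_\zeta$ grow at most polynomially in $z$. Moreover $\partial_\zeta\langle U\rangle_\zeta=\zeta^{-2}\mathrm{Var}_{\pi_\zeta}(U)\ge0$, so that $\E\langle U\rangle_\zeta\le\E\langle U\rangle_1=N/2$. Thus $\M_\zeta$ and $\V_\zeta$ are finite, and Gaussian integration by parts at fixed $\theta^\star$ gives
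\begin{equation}\label{eq:stein}
\E[e\,\xi^\intercal]=\E\,S_\zeta .
\end{equation}

The second tool is the energy gained by the chilled samples over the truth:
\begin{equation}\label{eq:gain}
\Delta:=U(\theta^\star)-\langle U\rangle_\zeta=\xi\cdot e-\tfrac12\big(|e|^2+\zeta v_\zeta\big).
\end{equation}
The next lemma combines the Nishimori property, that the truth is a posterior sample \cite{Nishimori}, with reweighting between temperatures \cite{Zwanzig}. In the model \eqref{eq:model} it applies with $T=1$.

\begin{lemma}\label{lem:gain}
Suppose that, given $z$, the truth has law $\pi_T$ with $T\ge\zeta$. Then $\E[\Delta\,|\,z]\ge0$. Moreover, for every $f\ge0$, which may depend on $z$,
\[
\E\big[f(\theta^\star)\exp\{-(\zeta^{-1}-T^{-1})\Delta\}\,\big|\,z\big]\le\langle f\rangle_\zeta .
\]
\end{lemma}

\begin{proof}
First, $\E[\Delta\,|\,z]=\langle U\rangle_T-\langle U\rangle_\zeta\ge0$. Next, with $b=\zeta^{-1}-T^{-1}$, Jensen's inequality gives
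\[
\langle f\exp(-bU)\rangle_T=\frac{\langle f\rangle_\zeta}{\langle \exp(bU)\rangle_\zeta}\le\langle f\rangle_\zeta\exp(-b\langle U\rangle_\zeta).\qedhere
\]
\end{proof}

\section{Chilled Distributions and the Mean Square Error}\label{sec:mean}

\subsection{A bound valid for every model}

\begin{theorem}\label{thm:mean}
For all $\nu$, $F$ and $\zeta\in(0,1]$,
\[
\V_1\le\M_\zeta\le(2-\zeta)\,\V_\zeta .
\]
For no $\zeta$ can the constant $2-\zeta$ be reduced.
\end{theorem}

\begin{proof}
The first inequality is the optimality of the posterior mean. Taking expectations in \eqref{eq:gain} and using \eqref{eq:stein}, we obtain
\begin{equation}\label{eq:identity}
\M_\zeta=(2-\zeta)\V_\zeta-2\,\E\Delta ,
\end{equation}
and $\E\Delta\ge0$ by Lemma~\ref{lem:gain}.

For optimality, let $N=1$ and $x^\star=\pm a$ with equal probabilities. By symmetry we may condition on $x^\star=a$. Then $s=az$ has a density proportional to $\exp(s-s^2/(2a^2))$. The chilled probability $q$ of the point $a$ satisfies $\exp(s)=(q/(1-q))^{\zeta/2}$, and $ds=\zeta\,dq/(2q(1-q))$. We have $|e|^2=4a^2(1-q)^2$ and $v_\zeta=4a^2q(1-q)/\zeta$. By monotone convergence, as $a\to\infty$,
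\[
\frac{\M_\zeta}{\V_\zeta}\longrightarrow
\frac{\zeta\int_0^1q^{\zeta/2-1}(1-q)^{1-\zeta/2}\,dq}{\int_0^1q^{\zeta/2}(1-q)^{-\zeta/2}\,dq}
=\frac{\zeta\,\Gamma(\zeta/2)\,\Gamma(2-\zeta/2)}{\Gamma(1+\zeta/2)\,\Gamma(1-\zeta/2)}=2-\zeta.\qedhere
\]
\end{proof}

Since $\V_\zeta=\E[\xi\cdot e]\le(N\M_\zeta)^{1/2}$, the theorem also gives $\V_\zeta\le2N$ and $\M_\zeta\le4N$.

\subsection{Calibration across noise levels}

Theorem~\ref{thm:mean} would be of little use if $\V_\zeta$ were systematically too large. To examine this, replace $F$ by $\rho F$, which amounts to dividing the noise by $\rho$. Denote the resulting quantities by $\M_\zeta(\rho)$ and $\V_\zeta(\rho)$. The following argument adapts that of the I-MMSE formula \cite{GSV}.

\begin{theorem}\label{thm:area}
For $\zeta<1$ and $0<\rho_0<\rho_1$,
\[
(1-\zeta)\Big(\int_{\rho_0}^{\rho_1}\V_\zeta\,\frac{d\rho}{\rho}-\V_\zeta(\rho_1)\Big)
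\ \le\ \int_{\rho_0}^{\rho_1}\M_\zeta\,\frac{d\rho}{\rho}
\ \le\ \int_{\rho_0}^{\rho_1}\V_\zeta\,\frac{d\rho}{\rho}+\V_\zeta(\rho_0).
\]
\end{theorem}

\begin{proof}
Let
\[
D(\rho)=\zeta\,\E\,\KL(\pi_1\|\pi_\zeta)=\zeta\,\E\log(Z_\zeta/Z_1)+(1-\zeta)N/2 .
\]
At fixed $(\theta^\star,\xi)$ the energy is $\frac12|\xi-\rho(F(\theta)-F(\theta^\star))|^2$, so that
\[
\rho\,\partial_\rho(\zeta\log Z_\zeta)=\xi\cdot e-|e|^2-\zeta v_\zeta .
\]
The right-hand side is bounded in $L^1$ by $CN$, and its mean is $(1-\zeta)\V_\zeta-\M_\zeta$. We apply this at the temperatures $\zeta$ and $1$. Fubini's theorem gives
\begin{equation}\label{eq:area}
\int_{\rho_0}^{\rho_1}\big[(1-\zeta)\V_\zeta+\zeta\V_1-\M_\zeta\big]\frac{d\rho}{\rho}=D(\rho_1)-D(\rho_0).
\end{equation}
Since $\KL(\pi_1\|\pi_\zeta)+\KL(\pi_\zeta\|\pi_1)=(\zeta^{-1}-1)\E[\Delta\,|\,z]$, identity \eqref{eq:identity} shows that $0\le D\le(1-\zeta)\V_\zeta$. It remains to insert this and $0\le\V_1\le\M_\zeta$ into \eqref{eq:area}.
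\end{proof}

\subsection{Individual test functions}

For a unit vector $w\in\R^N$, let $\M_\zeta[w]=\E(w\cdot e)^2$ and $\V_\zeta[w]=\E\,w^\intercal S_\zeta w$.

\begin{proposition}\label{prop:single}
In every model,
\begin{equation}\label{eq:single}
\big|\V_\zeta[w]-\V_1[w]\big|^2\le\M_\zeta[w]-\M_1[w].
\end{equation}
On the other hand, for each $\zeta<1$ the ratio $\V_1[w]/\V_\zeta[w]$ is unbounded over all models.
\end{proposition}

\begin{proof}
By \eqref{eq:stein}, $\V_\zeta[w]-\V_1[w]=\E[(w\cdot\xi)\,w\cdot(m_\zeta-m_1)]$. Also $\E(w\cdot(m_\zeta-m_1))^2=\M_\zeta[w]-\M_1[w]$. The Cauchy--Schwarz inequality gives \eqref{eq:single}.

Now let $N=k+1$ and fix $0<\tau<1-\zeta$. With probability $1/2$ let $x^\star$ be uniform on $\{\pm w\}$, and otherwise let it have law $\mathcal N(0,\tau I_k)$ on $w^\perp$. With $\beta=1/\zeta$, the chilled odds of the second component against the first are
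\[
\frac{\exp(\beta/2)}{\cosh(\beta\,w\cdot z)}\,(1+\beta\tau)^{-k/2}\exp\Big\{\frac{\beta^2\tau|z_\perp|^2}{2(1+\beta\tau)}\Big\},
\]
where $z_\perp$ is the projection of $z$ on $w^\perp$. As $k\to\infty$, we have $|z_\perp|^2\ge(1-o(1))k$ in probability. Since $\beta>1+\beta\tau$, the odds tend to infinity, and $\V_\zeta[w]\to0$. But $\V_1[w]$ is at least half the Bayes risk of a random sign observed in unit noise.
\end{proof}

Thus the error bar of a given test function is correct in the mean whenever its point estimate is nearly Bayes optimal, in units of the noise, and some condition is needed. In a stationary model, where a group of permutations acts transitively on the pixels and preserves the law of $x^\star$, Theorem~\ref{thm:mean} holds pixel by pixel by symmetry.

\section{Confidence Regions from Chilled Sampling}\label{sec:conf}

\subsection{A single run: the optimal tail exponent}

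Let $W=\zeta v_\zeta$ be the total variance of $F$ under $\pi_\zeta$, before rescaling.

\begin{theorem}\label{thm:tail}
For all $\nu$, $F$, $\zeta\in(0,1]$ and $t\ge1$,
\begin{equation}\label{eq:tail}
\Pp\big(|e|^2>2\exp(t/\zeta)\,W\big)\le C\,t^2\big(t+\log(1+\V_\zeta)\big)\exp(-t/2).
\end{equation}
Conversely, let $\zeta<1$ and $a>1/2$. For all sufficiently large $t$, there is a model with $\log N\le t^2$ in which this probability is at least $\exp(-at)$.
\end{theorem}

Since $\V_\zeta\le2N$, the converse shows that the rate $1/2$ is optimal. In terms of the inflation factor $K=2\exp(t/\zeta)$, the tail is $K^{-\zeta/2}$ up to logarithms.

The proof moves each overconfident data set a little in the direction $-e$, which makes it more likely. The main point is that few overconfident data sets can be moved to the same place. The result is reminiscent of the multiple peaks property of Gaussian fields \cite{DEZ}, which we do not use. We need the following lemma, whose Hellinger step is the bound of \cite{Nishiyama}.

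\begin{lemma}\label{lem:sep}
Let $m,W$ and $m',W'$ be the chilled means and variances for two data sets $z$ and $z'$. If $W,W'\le s^2$, then
\[
(z-z')\cdot(m-m')\ge2\zeta\log\Big(1+\frac{|m-m'|^2}{4s^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\pi,\pi'$ be the two chilled laws. Put $h=(d\pi'/d\pi)^{1/2}$, $B=\int h\,d\pi$ and $c=B^{-1}\int Fh\,d\pi$. Both $B$ and $c$ are symmetric in $\pi$ and $\pi'$. Since $h$ has variance $1-B^2$ under $\pi$,
\[
B|c-m|=\Big|\int(F-m)(h-B)\,d\pi\Big|\le s\sqrt{1-B^2}.
\]
The same holds for $m'$, and hence $B^{-2}\ge1+|m-m'|^2/(4s^2)$. Finally,
\[
\zeta^{-1}(z-z')\cdot(m-m')=\KL(\pi\|\pi')+\KL(\pi'\|\pi),
\]
and each divergence is at least $\log B^{-2}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The converse is proved in Appendix~\ref{app:sharp}. Put $K=2\exp(t/\zeta)$ and $\delta=1/(t+1)$.

\emph{Step 1: small energy gain.} Apply Lemma~\ref{lem:gain} to the indicator of $\{|F-m_\zeta|^2>KW\}$, whose chilled probability is at most $1/K$. This gives
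\begin{equation}\label{eq:step1}
\Pp(|e|^2>KW,\ \Delta<t)\le K^{-1}\exp\{(\zeta^{-1}-1)t\}=\tfrac12\exp(-t).
\end{equation}

\emph{Step 2: a thin shell.} Fix $\theta^\star$, so that $e$, $W$ and $\Delta$ are smooth functions of $z$. For $r>0$, define
\[
A_r=\big\{z:\ |e|^2>KW,\ \ \Delta\ge t,\ \ (1-\delta)r^2<|e|^2\le r^2\big\},
\]
\[
\mathcal T(z)=z-\lambda\,e(z),\qquad\lambda=\frac{t}{(1+\delta)r^2}.
\]
On $A_r$ we have $W\le r^2/K$. We establish three properties of $\mathcal T$ on this set.

First, every point has at most $t+2$ preimages in $A_r$. Suppose that $z\ne z'$ in $A_r$ have the same image. Then $z-z'=\lambda(e-e')$, so that $d=|e-e'|^2$ is positive. Lemma~\ref{lem:sep} yields
\[
\lambda d\ge2\zeta\log\big(1+Kd/(4r^2)\big).
\]
Let $d_0=2(1+\delta)r^2$. If $d\le d_0$, concavity shows that the right-hand side is at least
\[
\frac{d}{d_0}\,2\zeta\log(1+K/2)>\frac{2td}{d_0}=\lambda d,
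\]
which is impossible. Hence $d>d_0$, and therefore $e\cdot e'<-\delta r^2$. If there are $p$ distinct preimages, with errors $e_1,\dots,e_p$, then
\[
0\le|e_1+\dots+e_p|^2\le pr^2-p(p-1)\delta r^2 .
\]
This gives $p\le1+1/\delta=t+2$.

Second, the Jacobian determinant is at least $1/2$. Indeed $\nabla\mathcal T=I-\lambda S_\zeta$, where $S_\zeta$ is positive semidefinite and
\[
\lambda\tr S_\zeta=\frac{\lambda W}{\zeta}\le\frac{t}{\zeta K}\le\frac12 .
\]
Consequently $\det\nabla\mathcal T\ge1-\lambda\tr S_\zeta\ge1/2$.

Third, $\mathcal T$ increases the density $\varphi$ of $\mathcal N(x^\star,I_N)$. By \eqref{eq:gain}, we have $\xi\cdot e\ge t+(1-\delta)r^2/2$ on $A_r$. Using $\lambda r^2\le t$, $\delta\le1/2$ and $t\ge1$, we get
\[
\log\frac{\varphi(\mathcal Tz)}{\varphi(z)}=\lambda\,\xi\cdot e-\frac{\lambda^2|e|^2}{2}
\ge\frac t2\cdot\frac{1-\delta}{1+\delta}+\frac{\lambda t}{2}
\ge\frac t2-1+\frac1{3r^2}.
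\]

By the area formula and the first property, $\int_{A_r}\varphi(\mathcal Tz)\det\nabla\mathcal T(z)\,dz\le t+2$. The other two properties then give
\begin{equation}\label{eq:shell}
\Pp(z\in A_r\,|\,\theta^\star)\le2(t+2)\exp\Big(1-\frac t2-\frac1{3r^2}\Big).
\end{equation}

\emph{Step 3: summation.} Let $R^2=1+2\V_\zeta\exp(t/2)$. By Theorem~\ref{thm:mean} and Markov's inequality, $\Pp(|e|>R)\le\exp(-t/2)$. The shells with $r_j^2=(1-\delta)^jR^2$, $j\ge0$, cover the range $0<|e|\le R$. At most $1+\delta^{-1}\log R^2$ of them have $r_j\ge1$. For the others, $\exp(-1/(3r_j^2))\le3r_j^2$, and these terms sum to at most $3/\delta$. Therefore
\[
\sum_{j\ge0}\exp\big(-1/(3r_j^2)\big)\le(t+1)(4+\log R^2).
\]
Summing \eqref{eq:shell} over $j$ and adding \eqref{eq:step1} proves \eqref{eq:tail}.
\end{proof}

\subsection{Perturbed runs: a bound uniform in the temperature}

By Theorem~\ref{thm:tail}, a single run always yields a confidence ball. The inflation needed in the worst case, however, is exponential in $1/\zeta$. A small perturbation of the data removes this loss.

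Let $\kappa\in(0,1]$, and let $g,g_1,g_2$ be standard Gaussian vectors, independent of each other and of the experiment. Write $\E_g$ for the average over $g$, and set
\[
\bar m=\E_g\,m_\zeta(z+\kappa g),\qquad\bar v=\E_g\,v_\zeta(z+\kappa g).
\]
With $m^{(i)}=m_\zeta(z+\kappa g_i)$, the versions of these quantities that use only two runs are
\begin{equation}\label{eq:two}
\hat m=\frac{m^{(1)}+m^{(2)}}2,\qquad
\hat v=\frac{(g_1-g_2)\cdot(m^{(1)}-m^{(2)})}{2\kappa}.
\end{equation}
Integration by parts shows that $\E[\hat v\,|\,z]=\bar v$, as for the Monte Carlo divergence estimator of \cite{RBU}.

\begin{theorem}\label{thm:ball}
Let $\varepsilon\in(0,1/3)$ and $\alpha\in(0,1)$, and put $\ell=\varepsilon^{-1}(1+\kappa^{-2})\log(1/\alpha)$. For all $\nu$, $F$ and $\zeta\in(0,1]$, each of the following holds with probability at least $1-\alpha$:
\begin{align}
(1-\varepsilon)\,|\bar m-x^\star|^2&\le(2-\zeta+2\kappa^2)\,\bar v+2\ell,\label{eq:ball}\\
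(1-\varepsilon)\,\langle|\bar m-F|^2\rangle_1&\le(2-\zeta+2\kappa^2)\,\bar v+2\ell,\label{eq:ballpost}\\
(1-3\varepsilon)\,|\hat m-x^\star|^2&\le(2+2\kappa^2)\,\hat v+4\ell.\label{eq:balltwo}
\end{align}
\end{theorem}

Inequality \eqref{eq:ballpost} bounds the expected squared error under the exact posterior, and hence the exact posterior variance, for all but a fraction $\alpha$ of the data sets. The proof uses the splitting of Gaussian noise that underlies the coupled bootstrap \cite{OLT}.

\begin{proof}
Let $\xi'=\xi+\kappa g$ and $\omega=\xi-g/\kappa$. These Gaussian vectors are uncorrelated. Thus $\omega\sim\mathcal N(0,(1+\kappa^{-2})I_N)$ is independent of $(\theta^\star,\xi')$. Let $e'$, $v'$ and $\Delta'$ be the error, rescaled variance and energy gain for the data $z'=x^\star+\xi'$. Put
\[
\lambda=\frac{\varepsilon}{1+\kappa^{-2}},\qquad c=\kappa+\kappa^{-1},\qquad
Y=\omega\cdot e'-\frac\varepsilon2|e'|^2-\Delta'.
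\]
Integrating over $\omega$ gives $\E\exp(\lambda Y)=\E\exp(-\lambda\Delta')$. Given $z'$, the truth has the law \eqref{eq:chilled} for the data $z'$ at temperature $T=1+\kappa^2$. Moreover $\lambda\le1-T^{-1}\le\zeta^{-1}-T^{-1}$. Lemma~\ref{lem:gain} with $f=1$, followed by Jensen's inequality, therefore gives
\begin{equation}\label{eq:exp}
\E\exp(\lambda Y)\le1 .
\end{equation}
Since $\omega-\xi'=-cg$, identity \eqref{eq:gain} shows that
\begin{equation}\label{eq:Y}
Y=\tfrac12\big((1-\varepsilon)|e'|^2+\zeta v'\big)-c\,g\cdot e'.
\end{equation}
Integration by parts in $g$ gives $\E_g[g\cdot e']=\kappa\bar v$, and hence
\[
2\,\E_gY\ge(1-\varepsilon)|\bar m-x^\star|^2-(2-\zeta+2\kappa^2)\bar v .
\]
By Jensen's inequality, \eqref{eq:exp} remains true when $Y$ is replaced by $\E_gY$ or by $\E[Y\,|\,z]$. As $\ell=\lambda^{-1}\log(1/\alpha)$, Markov's inequality proves \eqref{eq:ball} and \eqref{eq:ballpost}.

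Now let $e_i=m^{(i)}-x^\star$, and let $Y_1,Y_2$ be the variables \eqref{eq:Y} for $g_1,g_2$. Define
\[
Y_3=c\,g_1\cdot e_2-\varepsilon|e_2|^2,\qquad Y_4=c\,g_2\cdot e_1-\varepsilon|e_1|^2 .
\]
The vector $g_1$ is independent of $e_2$, the vector $g_2$ is independent of $e_1$, and $\lambda c^2=\varepsilon(1+\kappa^2)\le2\varepsilon$. So $Y_3$ and $Y_4$ also satisfy \eqref{eq:exp}. By convexity, so does the average of the four variables. Finally,
\[
\sum_{i=1}^4Y_i\ge\frac{1-3\varepsilon}2\big(|e_1|^2+|e_2|^2\big)-c\,(g_1-g_2)\cdot(e_1-e_2)
\ge(1-3\varepsilon)|\hat m-x^\star|^2-(2+2\kappa^2)\hat v,
\]
and Markov's inequality proves \eqref{eq:balltwo}.
\end{proof}

\subsection{The resulting algorithm}

The following procedure has coverage at least $1-\alpha$, provided that the two chilled means are computed exactly.\medskip

\noindent\textbf{Algorithm 1 (Confidence ball from two chilled runs)}\\
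\textbf{Require:} data $z$, temperature $\zeta$, parameters $\kappa$, $\varepsilon$, $\alpha$.
\begin{enumerate}\itemsep0pt
\item Draw $g_1,g_2$, and compute the chilled means for the data $z+\kappa g_1$ and $z+\kappa g_2$.
\item Form $\hat m$ and $\hat v$ according to \eqref{eq:two}.
\item Return the ball with center $\hat m$ and squared radius $((2+2\kappa^2)\hat v+4\ell)/(1-3\varepsilon)$.
\end{enumerate}

\section{Motion Estimation: Chilling a Gaussian Prior}\label{sec:motion}

\subsection{The prior as an observation}

In \cite{HCR} the reference measure is flat, and a Gaussian prior is chilled together with the likelihood. After whitening the prior and the noise, the energy is
\[
U(\theta)=\tfrac12|\theta_b-\theta|^2+\tfrac12|y-G(\theta)|^2,\qquad\theta\in\R^n,
\]
where $\theta_b$ is the prior mean and $y=G(\theta^\star)+\xi_y$. This is \eqref{eq:chilled} with
\[
\nu=\text{Lebesgue measure},\qquad F(\theta)=(\theta,G(\theta)),\qquad z=(\theta_b,y),\qquad\xi=(\eta,\xi_y),
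\]
where $\eta=\theta_b-\theta^\star$ and $\xi$ is standard Gaussian. The first block of $m_\zeta$ is the point estimate of \cite{HCR}, and the first diagonal block of $S_\zeta$ is the covariance of their rescaled samples. The error $|e|^2$ adds the error on $\theta$, in the norm of the prior, to the error on the noise-free images.

There are two ways to generate such data. In the \emph{Bayesian scheme}, $\theta_b$ is fixed and $\theta^\star=\theta_b-\eta$. In the \emph{assimilation scheme}, $\theta^\star$ is fixed and $\theta_b=\theta^\star+\eta$ is a noisy forecast.

We allow $G$ to be random, provided that it is known to the user and independent of $\xi$. We call the model \emph{shift invariant} if, for each $a\in\R^n$, there is an isometry $R_a$ of the data space such that $R_a\circ G(\cdot+a)$ has the law of $G$. Linear maps and phase measurements are examples. So is the tracking of image patches, where, before whitening,
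\[
G_s(\theta)=\big(x_s(q+\theta_s)\big)_{q\in\Omega_s}.
\]
Here $\theta_s\in\R^2$ is the displacement of patch $s$, the textures $x_s$ are independent stationary random fields, and the sets $\Omega_s$ of observed pixels are arbitrary. The Gaussian prior coupling the displacements is also arbitrary, and may be fractional Brownian.

\begin{theorem}\label{thm:flat}
\begin{enumerate}
\item[(i)] If the model is shift invariant, the inequalities of Theorem~\ref{thm:mean}, the bound \eqref{eq:tail} and Theorem~\ref{thm:ball} hold without change in the Bayesian scheme.
\item[(ii)] Let $G$ and $\theta^\star$ be arbitrary, subject to $|F(\theta)-F(\theta^\star)|\le L|\theta-\theta^\star|$ for $|\theta-\theta^\star|\le1$. In the assimilation scheme,
\[
\M_\zeta\le(2-\zeta)\V_\zeta+C\zeta n\log(2LN/\zeta).
\]
Moreover, each of \eqref{eq:ball} and \eqref{eq:balltwo} holds with probability at least $1-2\alpha$, once $C\zeta n\log(2LN/(\zeta\alpha))$ is added to its right-hand side.
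\end{enumerate}
\end{theorem}

\begin{proof}
Since $Z_{2\zeta}\le(4\pi\zeta)^{n/2}$, the smoothness and growth properties of Section~\ref{sec:frame} persist.

(i) The quantities $|e|^2$, $v_\zeta$, $\Delta$ and their perturbed versions are unchanged by a translation of the parameter space or an isometry of the data space. In both schemes, once $\eta$ is given, $\theta^\star$ is fixed and $(G,\xi_y)$ keeps its law. By shift invariance, these quantities therefore have the same joint law in the two schemes. This remains true when the variance of $\xi$ is $1+\kappa^2$.

The trace of \eqref{eq:stein}, the bound \eqref{eq:shell} and the integration over $\omega$ were obtained at fixed $\theta^\star$, so they hold in the assimilation scheme. Lemma~\ref{lem:gain} and the bound $\E\langle U\rangle_\zeta\le N/2$ hold in the Bayesian scheme. The resulting estimates involve only the invariant quantities, and can be combined as before. Finally, $\V_1\le\M_\zeta$ and \eqref{eq:ballpost} follow by conditioning on $(z,G)$ in the Bayesian scheme.

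(ii) Appendix~\ref{app:energy} proves the deterministic bound
\begin{equation}\label{eq:det}
-\Delta\le C\zeta n\log\big(2L(n+|\xi|^2)/\zeta\big).
\end{equation}
The first claim follows from \eqref{eq:identity} and the concavity of the logarithm. For the second, repeat the proof of Theorem~\ref{thm:ball} with $Y+\Delta'$ in place of $Y$. Then \eqref{eq:exp} holds without Lemma~\ref{lem:gain}. The additional terms are bounded by \eqref{eq:det} on the event $|\xi|^2+|g_1|^2+|g_2|^2\le3N/\alpha$, which has probability at least $1-\alpha$.
\end{proof}

Part (ii) is a frequentist statement, valid for each true field. It applies to the joint image and displacement model of \cite{HCR}, with any pattern of missing pixels, because spline warping is locally Lipschitz. At the temperature $\zeta=10^{-6}$ of their first experiment, the extra term is small compared with $n$, which is the value of $\V_\zeta$ for a linear $G$. The theorem does not cover a fixed prior mean in a model that is not shift invariant.

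\subsection{Why the Laplace approximation is different}

When $U$ is smooth and has a unique nondegenerate minimum, $v_\zeta$ tends to the Laplace variance $v_0$ as $\zeta\to0$. The guarantees do not pass to this limit.

\begin{proposition}\label{prop:laplace}
Let $n=1$, $\theta^\star\sim\mathcal N(0,1)$ and $G(\theta)=A(\cos(\theta/A^2),\sin(\theta/A^2))$, with $0<A\le1$. Almost surely, $U$ has a unique nondegenerate global minimum. Moreover,
\[
\V_1\ge\exp(-A^2),\qquad\inf_{0<\zeta\le1}\V_\zeta\ge\tfrac12\exp(-A^2),
\]
whereas
\[
\E\,v_0\le CA,\qquad\lim_{\zeta\to0}\E\big[\zeta^{-1/2}\langle|F-m_\zeta|\rangle_\zeta\big]\le C\sqrt A .
\]
\end{proposition}

The proof is in Appendix~\ref{app:laplace}. The last quantity is the first-moment error estimate of \cite{HCR}, applied to $F$. The difference comes from near ties between modes, which have probability of order $\zeta$. They contribute an amount of order $\zeta^{-1}$ to the rescaled variance, but only $\zeta^{-1/2}$ to the rescaled norm. This mechanism is known for disordered systems \cite{SVBO}, and corresponds to the singular part of the degrees of freedom of nonlinear least squares \cite{HS}.

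\section{Conclusions}

With Gaussian noise, the rescaled chilled variance controls the total error whatever the shape of the posterior. In the mean, the optimal factor is $2-\zeta$. For a single run, the optimal tail exponent is $\zeta/2$, so that a very cold run can be badly overconfident. Two runs on perturbed data restore a factor close to $2$ with high probability, up to an additive constant, at any temperature.

Our results concern the exact chilled distribution. They do not apply to a Markov chain that remains in one mode, and they do not explain the acceleration observed in \cite{HCR}. We also do not know whether the factor $\log(1+\V_\zeta)$ in \eqref{eq:tail} is needed.

\appendix

\section{Optimality of the Exponent in Theorem~\ref{thm:tail}}\label{app:sharp}

Let $\beta=1/\zeta>1$, $a=\frac12+\gamma$ and $b=\frac12-\beta\gamma$, with $0<\gamma<\zeta/2$. Then $b>0$ and $a+b<1$. Since $\gamma$ can be arbitrarily small, it suffices to obtain a probability of at least $c\exp(-at)$. Constants in this appendix depend on $\zeta$ and $\gamma$, and $t$ is large.

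\emph{The model.} Let $Q$ be the standard Gaussian tail function, and put
\[
r=t,\qquad K=2\exp(\beta t),\qquad k=\lceil\exp(b^2r^2/2)\rceil,\qquad N_0=\lceil1/Q(ar)\rceil,\qquad N=N_0+k .
\]
Then $\log N\le t^2$. The parameter is a subset $\theta$ of $\{1,\dots,N\}$, and $F(\theta)=r\mathbf 1_\theta$. The prior chooses the size $k$ or $k+1$ with equal probabilities, and then a uniform set of that size. We condition on a true set of size $k$, which costs a factor $1/2$.

For $i\in\theta^\star$ and $j\notin\theta^\star$, define the independent variables
\[
X_i=\exp\{-\beta r(\xi_i+(1-a)r)\},\qquad Y_j=\exp\{\beta r(\xi_j-ar)\}.
\]
Consider the set obtained from $\theta^\star$ by removing $I$ and adding $J$. If $|J|=|I|$, its chilled weight relative to $\theta^\star$ is $\prod_IX_i\prod_JY_j$. If $|J|=|I|+1$, there is an additional factor
\[
\Lambda=\frac{k+1}{N_0}\exp(\beta\gamma r^2)\ge\exp(cr^2).
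\]
The inequality holds because $\log N_0=a^2r^2/2+O(\log r)$ and $(a^2-b^2)/2\le(1+\beta)\gamma/2<\beta\gamma$.

\emph{An event of probability $c\exp(-at)$.} Let $X=\sum_iX_i$. Since $b\zeta\le1$,
\[
\E X^{b\zeta}\le k\,\E X_i^{b\zeta}\le2\exp\{-b(1-a-b)r^2\}.
\]
Hence $X\le\exp(-cr^2)$ with probability at least $1/2$.

The hazard rate $-Q'(u)/Q(u)$ is increasing, and lies in $[u,u+1/u]$ for $u>0$. Since $\Pp(Y_j>y)=Q(ar+\zeta r^{-1}\log y)$ and $1/2<a<1$, it follows that
\[
N_0\,\Pp(Y_j>y)\le2y^{-\zeta}\quad(y\le1),\qquad N_0\,\Pp(Y_j>y)\le2y^{-\zeta/2}\quad(y\ge1).
\]
By the second bound, $\max_jY_j$ is tight. By the two bounds together, $\sum_j\min(Y_j,y)$ has bounded mean for each fixed $y$. So there is a constant $B\ge1$ such that $\Pp(\sum_jY_j\le B)\ge1/2$.

For $j_0\notin\theta^\star$, consider the event
\[
Y_{j_0}\ge16BK,\qquad\sum_{j\ne j_0}Y_j\le B,\qquad X\le\exp(-cr^2).
\]
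These events are disjoint. As $\zeta r^{-1}\log(16BK)=1+O(1/t)$, their union has probability at least
\[
\frac14\cdot\frac{Q(at+1+O(1/t))}{Q(at)}\ge c\exp(-at).
\]

\emph{Overconfidence on this event.} The set $\theta_0=\theta^\star\cup\{j_0\}$ has weight $\Lambda Y_{j_0}$. For $p\ge0$, the sum of $\prod_JY_j$ over $|J|=p$, or over $|J|=p+1$, is at most $2Y_{j_0}B^p$. A set with $|I|=p$ differs from $\theta_0$ in at most $2p+2$ places. We separate the sets $\theta^\star\cup\{j\}$, the other sets of size $k+1$, and the sets of size $k$. This gives
\[
\frac{\langle|F-F(\theta_0)|^2\rangle_\zeta}{r^2}
\le\frac{2B}{Y_{j_0}}+\sum_{p\ge1}(4p+4)(BX)^p+\frac1\Lambda\sum_{p\ge0}(4p+4)(BX)^p
\le\frac1{4K},
\]
because the last two terms are $O(\exp(-ct^2))=o(1/K)$. Consequently $W\le r^2/(4K)$ and $|e|\ge r-r/\sqrt{4K}>r/2$. Thus $|e|^2>KW$.\qed

\section{Proof of the Energy Bound \eqref{eq:det}}\label{app:energy}

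Let $H=U-U(\theta^\star)$, and let $b_n$ be the volume of the unit ball of $\R^n$. By Jensen's inequality,
\[
-\Delta=\langle H\rangle_\zeta\le2\zeta\log\Big\langle\exp\frac{H_+}{2\zeta}\Big\rangle_\zeta
\le2\zeta\log\Big(1+\frac{\int_{H>0}\exp(-H/(2\zeta))\,d\theta}{\int\exp(-H/\zeta)\,d\theta}\Big).
\]
Note that $L\ge1$, and put $s=\zeta/(L(1+|\xi|))\le1$. If $|\theta-\theta^\star|\le s$, then $H\le Ls|\xi|+(Ls)^2/2\le\zeta$. The denominator is therefore at least $b_ns^n/3$.

Let $E$ be a standard exponential variable. The numerator is at most the mean, over $E$, of the volume of $\{H\le2\zeta E\}$. Since $U\ge|\theta-\theta_b|^2/2$, this set lies in a ball of radius $|\xi|+2\sqrt E$. By Minkowski's inequality and $\Gamma(1+n/2)\le n^{n/2}$, the numerator is at most $b_n(|\xi|+2\sqrt n)^n$. Hence
\[
-\Delta\le2\zeta\log\Big(1+3\big[L(1+|\xi|)(|\xi|+2\sqrt n)/\zeta\big]^n\Big),
\]
which implies \eqref{eq:det}.\qed

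\section{Proof of Proposition~\ref{prop:laplace}}\label{app:laplace}

The mutual information between $\theta^\star$ and $y$ is at most $\frac12\E|G(\theta^\star)|^2=A^2/2$. By the Gaussian rate-distortion bound, every estimator of $\theta^\star$ has mean square error at least $\exp(-A^2)$. The model is shift invariant, so Theorem~\ref{thm:flat}(i) gives the lower bound on $\V_\zeta$.

Identify $y$ with a complex number. Put $b=A^{-3}|y|$, $\phi_0=-\arg y\in[-\pi,\pi]$ and $\phi=\theta/A^2+\phi_0$. Up to an additive constant,
\[
A^{-4}U=\tfrac12(\phi-\phi_0)^2-b\cos\phi,\qquad\text{and}\qquad U''(\theta)=1+b\cos\phi .
\]
For fixed $b$, the global minimizer $\hat\phi$ is a nondecreasing function of $\phi_0\in\R$. It is unique outside a countable set, and it increases by $2\pi$ over a period. Differentiating $\hat\phi+b\sin\hat\phi=\phi_0$ shows that, for almost every $\phi_0$, the curvature $u=1+b\cos\hat\phi$ is positive and $d\hat\phi/d\phi_0=1/u$. The mean of $1/u$ over a period is therefore at most $1$.

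We can write $y=\exp(i\theta^\star/A^2)(A+\tilde\xi)$, with $\tilde\xi$ standard Gaussian in the plane and independent of $\theta^\star$. Given $|y|$, the angle $\phi_0$ thus has a density bounded by an absolute constant, so that $\E[1/u\,|\,b]\le C$. Comparison with $\phi=0$ gives $b(1-\cos\hat\phi)\le\pi^2/2$, and hence $u\ge b/2$ when $b\ge8$. Together these bounds yield
\[
\E[1/u]\le C\,\E[1/b]=CA^3\,\E|y|^{-1}\le CA^3 .
\]
By Laplace's method, $v_0=|F'|^2/u=(1+A^{-2})/u$, and so $\E v_0\le CA$. The same method shows that $\zeta^{-1/2}\langle|F-m_\zeta|\rangle_\zeta\to(2v_0/\pi)^{1/2}$ almost surely. These variables have second moments at most $\V_\zeta\le2N=6$. Their means therefore converge, and the limit is at most $C\sqrt A$.\qed

\begin{thebibliography}{99}\small
\bibitem{Bellec} Bellec, P.C.: Adaptive confidence sets in shape restricted regression. Bernoulli \textbf{27} (2021)
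\bibitem{BZ} Bellec, P.C., Zhang, C.-H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. \textbf{49} (2021)
\bibitem{CLT} Cui, T., Liu, S., Tong, X.T.: Stein's method for marginals on large graphical models. arXiv:2410.11771
\bibitem{DT} Dalalyan, A., Tsybakov, A.B.: Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. Mach. Learn. \textbf{72} (2008)
\bibitem{DEZ} Ding, J., Eldan, R., Zhai, A.: On multiple peaks and moderate deviations for the supremum of a Gaussian field. Ann. Probab. \textbf{43} (2015)
\bibitem{Efron} Efron, B.: The estimation of prediction error: covariance penalties and cross-validation. J. Amer. Statist. Assoc. \textbf{99} (2004)
\bibitem{GSV} Guo, D., Shamai, S., Verd\'u, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory \textbf{51} (2005)
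\bibitem{HS} Hansen, N.R., Sokol, A.: Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997
\bibitem{HCR} H\'eas, P., C\'erou, F., Rousset, M.: Chilled sampling for uncertainty quantification: a motivation from a meteorological inverse problem. arXiv:2207.03182
\bibitem{KK} Katsevich, A., Katsevich, A.: High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151
\bibitem{LM} Lecu\'e, G., Mendelson, S.: On the optimality of the aggregate with exponential weights for low temperatures. Bernoulli \textbf{19} (2013)
\bibitem{LB} Leung, G., Barron, A.R.: Information theory and mixing least-squares regressions. IEEE Trans. Inform. Theory \textbf{52} (2006)
\bibitem{Li} Li, K.-C.: Honest confidence regions for nonparametric regression. Ann. Statist. \textbf{17} (1989)
\bibitem{Nishimori} Nishimori, H.: Statistical Physics of Spin Glasses and Information Processing. Oxford University Press (2001)
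\bibitem{Nishiyama} Nishiyama, T.: A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548
\bibitem{OLT} Oliveira, N.L., Lei, J., Tibshirani, R.J.: Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447
\bibitem{RBU} Ramani, S., Blu, T., Unser, M.: Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. IEEE Trans. Image Process. \textbf{17} (2008)
\bibitem{RAR} Ray, R., Avella Medina, M., Rush, C.: Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122
\bibitem{SS} S\'aenz, M., Sur, P.: Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091
\bibitem{SVBO} Schulz, U., Villain, J., Br\'ezin, E., Orland, H.: Thermal fluctuations in some random field models. J. Stat. Phys. \textbf{51} (1988)
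\bibitem{Stein} Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. \textbf{9} (1981)
\bibitem{Wat} Watanabe, S.: Equations of states in singular statistical estimation. Neural Networks \textbf{23} (2010)
\bibitem{Zwanzig} Zwanzig, R.W.: High-temperature equation of state by a perturbation method. I. Nonpolar gases. J. Chem. Phys. \textbf{22} (1954)
\end{thebibliography}

\end{document}
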